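\documentclass[journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\TT}{\texttt{TreeTest}}
\newcommand{\STT}{\texttt{S-TreeTest}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Asymptotically optimal testing for shuffled graphs without edge correlation (and exactly what is lost in the shuffle)}
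\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We determine exactly how much testing power is lost when the vertex labels of conditionally independent graphs are shuffled.
The graphs share $n$ latent positions in $\R^d$, have a generic smooth kernel (generic Random Dot Product Graphs are included), have average degree of order $\Delta\to\infty$, and may have any number of seeds.
We compute the asymptotic power envelope over all tests at the scale $(n\Delta)^{-1/2}$, where a test that knows every label first has power.
If $\Delta\gg n^{2/d}$, nothing is lost, even with no seeds.
If $\Delta\ll n^{2/d}$ (by a further factor $\log^2 n$ when $d=2$), the loss is precisely the component of the alternative generated by divergence-free flows of the unseeded latent positions.
No procedure can recover this component.
Everything orthogonal to it is recovered in linear time by counting trees, although only $o(n)$ of the unseeded vertices can be matched.
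\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

\IEEEPARstart{N}{etworks} are often measured more than once on the same objects: a brain is scanned in two sessions, a group of users appears on two platforms, a corpus is written in two languages.
A basic question about such data is whether the networks differ.
The standard tests \cite{semipar,omni,ghosh} compare them vertex by vertex, and so must know which vertex is which.
When part of this correspondence is shuffled, the tests lose power \cite{info,lost}.
The usual remedy is to match the graphs first and test afterwards.

Qi, Andersson, Viechnicki and Lyzinski \cite{source} showed that this remedy is available even without edge correlation.
For dense $d$-dimensional Random Dot Product Graphs (RDPGs), their \texttt{OmniMatch} algorithm uses $s$ seeds to perfectly align $s^a$ further vertices, for $a<\min(2,d/4)$.
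In their simulations matching, and especially soft matching, restores testing power.
This leaves open the inference question behind the matching.
How much of the power of an aligned test can be recovered, by any method?
Does the recovery need seeds, or need matching at all?

We answer these questions, with exact constants, for latent position graphs with $n$ vertices and average degree of order $\Delta$ (Theorem \ref{thm:main}).
\begin{itemize}
\item When $\Delta\gg n^{2/d}$, a seedless soft-matching test is as powerful as the best test that knows every label. This covers dense graphs in every dimension $d\ge3$.
\item When $\Delta\ll n^{2/d}$, every alternative splits into two orthogonal parts. One part stirs the unseeded latent positions while preserving their distribution, and it is invisible to every procedure. The other part is detected with full efficiency by a test that matches nothing.
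\end{itemize}
In the second regime $\Delta$ may diverge arbitrarily slowly, and for $d=2$ we require an extra logarithmic factor.
To our knowledge this is the first power envelope for shuffled latent position graphs.

The remainder of Section \ref{sec:intro} describes the model and earlier work.
Section \ref{sec:tt} presents the test, \TT, and the main theorems.
Section \ref{sec:ex} works out their consequences for matching, for seeds and for RDPGs, and Section \ref{sec:disc} lists what remains open.
Proofs are in the Appendix.

\vspace{2mm}
\noindent\textbf{Notation:}
Let $[n]=\{1,\dots,n\}$, and let $|\cdot|$ be the Euclidean norm.
We write $a_n\ll b_n$ if $a_n/b_n\to0$.
The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for a fixed level $\alpha\in(0,1)$.
A \emph{kernel} is a symmetric measurable function of two variables, and $\nabla_1,\nabla_2$ are its two partial gradients.

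\subsection{Random Graph Models and Tree Embeddings}\label{sec:model}

Fix a distribution $F$ on $\cX\subset\R^d$, a kernel $W:\cX^2\to(0,1)$, and $m\ge2$.
Let $\rho=\rho_n\in(0,1]$ be a known sparsity factor. Throughout,
\[
\rho\to\rho_\infty\in[0,1],\qquad \Delta=n\rho\to\infty,\qquad \theta=(n\Delta)^{-1/2}.
\]

\begin{defn}[Joint latent position graphs]\label{def:model}
Let $\bH=(H_1,\dots,H_m)$ be bounded kernels.
Under $\PP_{\bH}$, the rows $X_1,\dots,X_n$ of $\bX$ are i.i.d.\ from $F$.
Given $\bX$, the symmetric hollow matrices $\bA^{(1)},\dots,\bA^{(m)}$ have mutually independent above-diagonal entries
\[
A^{(k)}_{ij}\sim\mathrm{Bernoulli}\big(\rho\,(W+\theta H_k)(X_i,X_j)\big).
\]
\end{defn}

\noindent The joint RDPG of \cite{omni,source} is the case $W(x,y)=x^Ty$, $\rho=1$, $\bH=0$.
Differences of order $\theta$ are the smallest that can be detected when all labels are known.

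The vertices in $\mathcal S=[s]$ are \emph{seeds}, and the $u=n-s$ vertices in $\mathcal U=[n]\setminus\mathcal S$ are unseeded.
We assume $s/n\to\kappa\in[0,1]$, and $s=0$ is allowed.
The \emph{type} of vertex $i$ is $Z_i=(X_i,\epsilon_i)$, where $\epsilon_i=1$ for $i\in\mathcal U$ and $\epsilon_i=0$ for $i\in\mathcal S$.
The limiting law of the types $z=(x,\epsilon)$ is $\nu=F\otimes\mathrm{Bernoulli}(1-\kappa)$.
Unmarked double integrals are against $\nu\otimes\nu$.
Definition \ref{def:model} also makes sense for bounded kernels $H_k(Z_i,Z_j)$ of the types.

We embed vertices by counting trees.
Here a \emph{tree} $p$ is a finite rooted tree, with $e(p)$ edges, some of whose vertices may be marked.

\begin{defn}[Tree embedding]
Let $\hat t_p(i;\bA)$ be $\Delta^{-e(p)}$ times the number of homomorphisms from $p$ to $\bA$ that send the root to $i$ and the marked vertices into $\mathcal S$.
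Its population version is
\begin{equation}\label{eq:tp}
t_p(z)=\int\prod_{ab\in E(p)}W(x_a,x_b)\prod_{a\ \mathrm{marked}}(1-\epsilon_a),
\end{equation}
where the root has type $z$ and the other types are integrated against $\nu$.
\end{defn}

\noindent A single edge gives the normalized degree, and larger trees give iterated sums and products of degrees.
These are the quantities seen by color refinement \cite{grebik}.
Subgraph counts are a classical tool in network inference \cite{bcl}, and tree counts were used to detect edge correlation in \cite{mwxy}.

\subsection{Shuffling and testing}\label{sec:prior}

Lyzinski \cite{info} related matchability to the mutual information lost by shuffling edge-correlated blockmodels.
Saxena and Lyzinski \cite{lost} posed the shuffled testing problem and bounded the power of particular Frobenius norm tests, calibrated against the worst shuffle.
These works and \cite{source} do not identify the best possible test.

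Label-free tests such as \cite{nonpar} are designed for graphs with \emph{independent} latent positions.
In that setting Dan \cite{dan} finds the number of graphs needed to test an Erd\H os--R\'enyi null against a planted partition.
For non-constant nulls, \cite{dan} expresses the first-order signal of a motif count through edge-rooted kernels, as in \eqref{eq:K} below, and leaves lower bounds open.
Our graphs share their latent positions, so the sampling noise of $\bX$ cancels between them even though the pairing is hidden.
Hidden pairings of ordinary samples are studied in \cite{hidden}.
For particle snapshots, \cite{snap} shows that label-free contrasts can be nearly as informative as labelled pairs.

The scale $n^{2/d}$ is familiar from point clouds.
With noise of size $\Delta^{-1/2}$, almost perfect matching occurs at $\Delta\gg n^{2/d}$ and perfect matching at $\Delta\gg n^{4/d}$ \cite{knw,wwxy}.
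Taking the quotient by divergence-free fields is the basic construction of Wasserstein geometry \cite{otto}.
Our impossibility proof uses the unpredictable paths of \cite{bpp,hm}, which have served before in detection lower bounds \cite{maze} and in group synchronization \cite{sync}.

\section{TreeTest}\label{sec:tt}

As in \cite{source}, we observe
\[
\bB^{(k)}=(I_s\oplus\mathbf Q^{(k)})\bA^{(k)}(I_s\oplus\mathbf Q^{(k)})^T,\qquad k\in[m].
\]
We take the permutation matrices $\mathbf Q^{(k)}$ to be uniform, and independent of each other and of the graphs.
The statistics below do not depend on these permutations, so their guarantees hold for arbitrary shuffles.

The null hypothesis is that all $m$ graphs have the same kernel.
Call a sequence of tests $\phi_n(\bB^{(1)},\dots,\bB^{(m)})\in[0,1]$ \emph{valid} if $\limsup_n\E_{(G,\dots,G)}\phi_n\le\alpha$ for every bounded kernel $G$ on $\cX^2$.
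The \emph{power envelope} is
\[
\beta^*(\bH)=\sup_{(\phi_n)\ \mathrm{valid}}\ \limsup_{n\to\infty}\E_{\bH}\phi_n .
\]
The competing tests may know $F$, $W$ and $\bH$, and may use unlimited computation.
In particular they include every method that matches and then tests.

For trees $p,q$, let $pq$ be the tree obtained by gluing their roots; the new root is marked if either old root was.
Deleting an edge $e$ from $pq$ leaves two trees $e',e''$, which we root at the endpoints of $e$. Define
\begin{equation}\label{eq:K}
K_{q,p}(z,z')=\frac12\sum_{e\in E(p)}\big(t_{e'}(z)t_{e''}(z')+t_{e''}(z)t_{e'}(z')\big),
\end{equation}
and let $V=W(1-\rho_\infty W)$.
\TT{} takes finitely many real coefficients $c^{(k)}_{q,p}$, $2\le k\le m$, and has the following steps.

\begin{itemize}
\item[i.] Compute the required $\hat t_p(i;\bB^{(k)})$ by passing messages from the leaves to the root. This takes time linear in the number of vertices and edges.

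\item[ii.] With $\bB=\bB^{(1)}$ and $\bB'=\bB^{(k)}$, compute the contrasts
\begin{multline*}
T_{q,p}(\bB,\bB')=\sum_{i=1}^n\frac{\hat t_q(i;\bB)+\hat t_q(i;\bB')}{2}\\
\times\big(\hat t_p(i;\bB')-\hat t_p(i;\bB)\big).
\end{multline*}
Only \emph{observable} pairs $(q,p)$ are allowed: those where $q$ is a single unmarked vertex, or $q$ has a marked root.
In the first case $T_{q,p}$ is a difference of total tree counts, and in the second it is a sum over the seeds.
In both cases it is unchanged by the shuffle.

\item[iii.] Form $S=\sqrt\rho\sum_{k\ge2}\sum_{q,p}c^{(k)}_{q,p}\,T_{q,p}(\bB^{(1)},\bB^{(k)})$.

\item[iv.] Put $K_k=\sum_{q,p}c^{(k)}_{q,p}K_{q,p}$ for $k\ge2$, and $K_1=-\sum_{k\ge2}K_k$.
Reject if $S>\varsigma z_\alpha$, where $\varsigma^2=2\sum_{k=1}^m\iint VK_k^2$ is assumed positive.
\end{itemize}

The soft-matching variant \STT{}, suggested by the soft matching in \cite{source}, ignores the seeds and allows all pairs of unmarked trees.
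Let $p_1,\dots,p_D$ be the trees in Assumption \ref{ass}.iii below.
Let $\ba_i$ and $\ba'_i$ be the embeddings of vertex $i$ in $\bB$ and $\bB'$ by the trees $(p_1,\dots,p_D,q,p)$.
In step ii, replace $T_{q,p}$ by
\begin{equation}\label{eq:soft}
\widetilde T_{q,p}=\sum_{i,j=1}^n\chi\big(|\ba_i-\ba'_j|/r\big)\,g(\ba_i,\ba'_j).
\end{equation}
Here $g(\ba,\ba')=\frac12(a_q+a'_q)(a'_p-a_p)$, $\chi(t)=\min\{1,(2-t)_+\}$, and $r=\Delta^{-1/4}n^{-1/(2d)}$.
This statistic is also unchanged by the shuffle, and it takes time $O(n^2)$.

\begin{rem}\label{rem:student}
As with any point-optimal test, the best coefficients depend on the model and the alternative. The level does not require this knowledge.
Indeed $\iint WK_k^2$ is a known linear combination of tree densities $\int t_p\,d\nu$.
By Lemma \ref{lem:mom}, each of these is consistently estimated by $n^{-1}\sum_i\hat t_p(i;\bB^{(1)})$.
The resulting estimate of $\varsigma^2$ is consistent if $\rho_\infty=0$ and conservative otherwise.
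\end{rem}

\subsection{Theoretical analysis}\label{sec:theory}

\begin{assu}\label{ass}
For some $\delta>0$ the following hold.
\begin{itemize}
\item[i.] $\cX$ is compact and convex with nonempty interior, and $F$ has a density $f$ with $\delta\le f\le1/\delta$ on $\cX$.
\item[ii.] $W$ extends to a $C^1$ function on $\R^{2d}$, and $\delta\le W\le1-\delta$ on $\cX^2$.
\item[iii.] There are unmarked trees $p_1,\dots,p_D$ and a $C^1$ map $\Xi:\R^D\to\R^d$ such that $\bt=(t_{p_1},\dots,t_{p_D})$ satisfies $\Xi(\bt(x))=x$ on $\cX$.
\end{itemize}
\end{assu}

\noindent Part iii says that iterated degrees serve as coordinates on the latent space. It holds generically (Remark \ref{rem:generic}).

Let $\mathcal H$ be the Hilbert space of square integrable kernels of the types, with
\[
\langle H,H'\rangle=\iint\frac{HH'}{V},\qquad\|H\|^2=\langle H,H\rangle .
\]
The \emph{divergence-free} fields are
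\[
\cW=\Big\{w\in L^2(F;\R^d):\int w\cdot\nabla\varphi\,dF=0\ \ \forall\varphi\in C^1(\R^d)\Big\}.
\]
These are the velocity fields that preserve $F$ to first order.
Moving the unseeded vertices along $w$ changes the kernel at rate
\[
L_w(z,z')=\epsilon\,w(x)\cdot\nabla_1W(x,x')+\epsilon'\,w(x')\cdot\nabla_2W(x,x').
\]
Let $\cL$ be the closure of $\{L_w:w\in\cW\}$ in $\mathcal H$. Our two regimes are
\begin{align}
&\Delta\gg n^{2/d};\tag{H}\label{eq:H}\\
&\Delta\ll n^{2/d}\ \text{ if }d\ne2,\qquad\Delta\ll n/\log^2n\ \text{ if }d=2.\tag{L}\label{eq:L}
\end{align}

The first lemma shows that the contrasts behave like linear statistics of the correctly aligned graphs.

\begin{lemma}\label{lem:lin}
Let $\bA=\bA^{(1)}$ and $\bA'=\bA^{(k)}$ with $k\geq 2$, and let $\bH$ be bounded.
Under $\PP_\bH$ and Assumption \ref{ass}:
\begin{itemize}
\item[(a)] for all trees $q,p$,
\[
\sqrt\rho\,T_{q,p}(\bA,\bA')=\theta\sum_{i\ne j}(A'_{ij}-A_{ij})K_{q,p}(Z_i,Z_j)+o_P(1);
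\]
\item[(b)] under \eqref{eq:H}, $\sqrt\rho\,(\widetilde T_{q,p}-T_{q,p})(\bA,\bA')=o_P(1)$ for all unmarked $q,p$.
\end{itemize}
\end{lemma}

The second lemma identifies which linear statistics can be reached in this way.

\begin{lemma}\label{lem:span}
Under Assumption \ref{ass}, the closed span in $\mathcal H$ of the kernels $VK_{q,p}$
\begin{itemize}
\item[(a)] over unmarked pairs contains every square integrable kernel on $\cX^2$;
\item[(b)] over observable pairs contains $\cL^\perp$.
\end{itemize}
\end{lemma}

The next result shows that in regime \eqref{eq:L} nothing else can be reached, even by an observer who is given the latent positions.
Let $\QQ_\bH$ be the law of $(\bX,\bB^{(1)},\dots,\bB^{(m)})$.

\begin{theorem}\label{thm:lost}
Suppose Assumption \ref{ass}.i--ii and \eqref{eq:L} hold.
Let $\bH,\bH'$ be bounded kernels of the types with $H_k-H'_k\in\cL$ for all $k$.
Then $d_{\mathrm{TV}}(\QQ_\bH,\QQ_{\bH'})\to0$.
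\end{theorem}

Together these give the main result.
For bounded kernels $H_1,\dots,H_m$ on $\cX^2$ with average $\bar H$, put
\begin{align*}
\cI_{\mathrm{al}}&=\frac12\sum_{k=1}^m\|H_k-\bar H\|^2,\\
\cI_{\mathrm{sh}}&=\frac12\sum_{k=1}^m\dist(H_k-\bar H,\cL)^2 .
\end{align*}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass} holds, and let $\kappa\in[0,1]$ be arbitrary.
\begin{itemize}
\item[(a)] Under \eqref{eq:H}, $\beta^*(\bH)=\Phi\big(\sqrt{\cI_{\mathrm{al}}}-z_\alpha\big)$.
\item[(b)] Under \eqref{eq:L}, $\beta^*(\bH)=\Phi\big(\sqrt{\cI_{\mathrm{sh}}}-z_\alpha\big)$.
\end{itemize}
If $\beta^*(\bH)>\alpha$, then for every $\eta>0$ there are coefficients for which \STT{} in case (a), and \TT{} in case (b), is valid with limiting power at least $\beta^*(\bH)-\eta$.
When all labels are known ($s=n$), the envelope is the one in (a) at every degree $\Delta\to\infty$.
\end{theorem}

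\begin{rem}\label{rem:generic}
For an RDPG let $\mu=\E X_1$ and $\Sigma=\E X_1X_1^T$.
The path with $j$ edges, rooted at an end, has $t_p(x)=x^T\Sigma^{j-1}\mu$.
So Assumption \ref{ass}.iii holds, with $\Xi$ linear, whenever $\Sigma$ has distinct eigenvalues and no eigenvector orthogonal to $\mu$.

More generally, let $W(x,y)=\mathbf b(x)^TM\mathbf b(y)$, where $\mathbf b$ is an $L^2(F)$-orthonormal basis of the polynomials up to some positive degree, with $b_1=1$.
Paths give the functions $\mathbf b^TM^je_1$.
For symmetric $M$ outside a proper algebraic set, their span contains the coordinates of $x$.
So for each $F$, part iii holds for a $C^1$-dense set of kernels.
It fails when the model has a symmetry, such as an RDPG with exchangeable coordinates.
The upper bounds on power in Theorem \ref{thm:main} do not use it.
\end{rem}

\section{Consequences And Examples}\label{sec:ex}

In this section $m=2$ and $H=H_2-H_1$, so that $\cI_{\mathrm{al}}=\|H\|^2/4$ and $\cI_{\mathrm{sh}}=\dist(H,\cL)^2/4$.
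We suppose that Assumption \ref{ass} holds and that $\kappa<1$.

\subsection{Full power without matching}

In regime \eqref{eq:L} matching fails completely, as the point cloud results \cite{knw,wwxy} suggest.

\begin{prop}\label{prop:nomatch}
If $\Delta\ll n^{2/d}$, every matching procedure correctly aligns $o(n)$ unseeded vertices in expectation.
\end{prop}

Power can survive all the same. Define the \emph{score field}
\[
g_H(x)=\int\frac{H(x,y)}{V(x,y)}\,\nabla_1W(x,y)\,dF(y).
\]

\begin{cor}\label{cor:curl}
Under \eqref{eq:L}, shuffling costs no power against $H$ if and only if $g_H$ is a gradient, meaning an $L^2(F)$ limit of gradients of $C^1$ functions.
\end{cor}

\begin{proof}
No power is lost exactly when $H\perp\cL$.
We have $\langle H,L_w\rangle=2(1-\kappa)\int w\cdot g_H\,dF$, and $\cW$ is the orthogonal complement of the gradients.
\end{proof}

For example, a change of link function has $H=\varphi(W)$ with $\varphi$ continuous.
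Then $g_H=\nabla\int\Psi(W(\cdot,y))\,dF(y)$, where $\Psi'(t)=\varphi(t)/(t(1-\rho_\infty t))$.
So a seedless tree count is as good as the best aligned test.
When $d=1$ we have $\cW=\{0\}$, and no power is lost against any alternative.

\subsection{The value of seeds}

Average over $\epsilon,\epsilon'$ in $\|H-L_w\|^2$, and then replace $w$ by $w/(1-\kappa)$.
With $a_w(x,y)=w(x)\cdot\nabla_1W(x,y)$, this gives
\begin{multline*}
\dist(H,\cL)^2=\inf_{w\in\cW}\bigg\{\frac{2\kappa}{1-\kappa}\iint\frac{a_w^2}{V}\\
+\iint\frac{\big(H(x,y)-a_w(x,y)-a_w(y,x)\big)^2}{V(x,y)}\bigg\}.
\end{multline*}
Seeds therefore act as a ridge penalty on the hidden flow, with weight $\lim 2s/u$.
In both regimes, $o(n)$ seeds give the same envelope as none.

\subsection{Random Dot Product Graphs}

Let $W(x,y)=x^Ty$, and let the second graph have latent positions $X_i+\theta v(X_i)$ with $v$ bounded.
This corresponds to $H_1=0$ and $H(x,y)=v(x)^Ty+x^Tv(y)$.
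The omitted term $\theta^2v(x)^Tv(y)$ changes the law by $o(1)$ in total variation, by \eqref{eq:LR}.

For dense graphs with $d\ge3$, condition \eqref{eq:H} holds.
The full aligned power is then available with no seeds, for every $v$.

The simulations of \cite{source} use the translation $v=\vec1$.
At any degree, the difference of the two edge counts already has limiting power $\Phi\big(\vec1^{\,T}\mu/(\iint V)^{1/2}-z_\alpha\big)$ against it, by \eqref{eq:clt}.

At the other extreme, let $F$ be uniform on the ellipsoid $\{\mu+Ry:|y|\le1\}$.
Take $|\mu|^2=1/2$ with all coordinates of $\mu$ nonzero, and take $R$ diagonal with small, distinct, positive entries.
Then $\Sigma=\mu\mu^T+R^2/(d+2)$, the vectors $\Sigma^j\mu$ span $\R^d$, and Assumption \ref{ass} holds.
For a skew-symmetric $M\ne0$, the flow of $v(x)=RMR^{-1}(x-\mu)$ preserves $F$, so $v\in\cW$.
Also $H\neq0$, because $RMR^{-1}$ is not skew-symmetric.
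Scaling up $M$ brings the aligned power arbitrarily close to $1$.
With $o(n)$ seeds, all of this power is recovered under \eqref{eq:H}, while under \eqref{eq:L} no valid test has limiting power above $\alpha$.

\section{Discussion}\label{sec:disc}

Matching and testing separate cleanly in this model.
Above degree $n^{2/d}$, soft matching recovers all the lost power without seeds.
Below it, no matching method can improve asymptotically on counting trees, and the remaining loss is an explicit orthogonal projection.
Theorem \ref{thm:lost} is a statement in total variation, so it limits estimation and classification as well as testing.

Several cases remain open.
We do not determine the envelope in the window $\Delta\asymp n^{2/d}$, which contains dense graphs with $d=2$.
We do not know whether the logarithm in \eqref{eq:L} is needed.
Optimal tests for models with symmetries would need features other than trees.
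It would also be useful to know how far beyond the scale $\theta$ an alternative in $\cL$ must go before it becomes detectable.

\newpage
\onecolumn
\appendix
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs of main results}

Below, $n$ is sufficiently large, and $C$ is a constant that may change from line to line but does not depend on $n$.
We use three standard facts.

\vspace{1mm}
\noindent\textbf{(F1) Efron--Stein inequality} \cite[Ch.~3]{blm}.
Let $R$ be a function of independent Bernoulli$(P_e)$ variables $A_e$, and let $\nabla_eR=R|_{A_e=1}-R|_{A_e=0}$. Then
\[
\operatorname{Var}R\le\sum_eP_e\,\E(\nabla_eR)^2=\sum_e\E\big[A_e(\nabla_eR)^2\big].
\]

\noindent\textbf{(F2) Likelihood ratios.}
The likelihood ratio of independent Bernoulli$(P'_e)$ variables to independent Bernoulli$(P_e)$ variables is
\begin{equation}\label{eq:LR}
\prod_e(1+b_e\xi_e),\qquad\xi_e=\frac{A_e-P_e}{\sqrt{P_e(1-P_e)}},\qquad b_e=\frac{P'_e-P_e}{\sqrt{P_e(1-P_e)}}.
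\end{equation}
Products of distinct $\xi_e$ are orthonormal, so its second moment is $\prod_e(1+b_e^2)$.

Apply this, given $\bX$, to $\PP_{\bH'}$ against $\PP_\bH$, for bounded kernels of the types.
Then $b_e=O(1/n)$ and $b_e\xi_e=O(\theta)$.
By the law of large numbers, $\sum_eb_e^2\to\mathcal J:=\frac12\sum_k\|H'_k-H_k\|^2$ in probability.
A Taylor expansion and Lindeberg's theorem show that the log likelihood ratio tends to $N(-\mathcal J/2,\mathcal J)$ under $\PP_\bH$.
This has three standard consequences \cite[Chs.~6, 15]{vdv}.
The two laws are mutually contiguous.
Their total variation distance tends to $2\Phi(\sqrt{\mathcal J}/2)-1\le\sqrt{\mathcal J}$.
Tests with asymptotic level $\alpha$ under $\PP_\bH$ have asymptotic power at most $\Phi(\sqrt{\mathcal J}-z_\alpha)$ under $\PP_{\bH'}$.

\vspace{1mm}
\noindent\textbf{(F3) Counting.}
Suppose a connected graph consists of a given vertex $i$ (or a given edge $ij$) and $v$ further vertices.
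Then it has at least $v$ edges (other than $ij$).
Under $\PP_0$ and given $\bX$, the product of the corresponding adjacency entries has mean at most $\rho^v$, whichever graph each entry is read from.
A fixed finite set has $O(n^v)$ maps into $[n]$ with $v$ further vertices in their image.
Such maps therefore contribute $O(\Delta^v)$ in total.

\vspace{2mm}
\noindent\textbf{Proof road map:}
The contrasts are antisymmetric in the two graphs, so under the null they have no bias and Lemma \ref{lem:lin} reduces to a variance bound.
For Lemma \ref{lem:span}, we show that a perturbation invisible to all observable contrasts acts on the functions $t_p$ as a derivation, and hence as a vector field.
For Theorem \ref{thm:lost}, we relabel one graph along a long random cycle of vertices that follows the flow.
A test of shuffled graphs cannot notice this relabeling.
Yet its averaged likelihood ratio, centered and rescaled, approximates the score in the direction $L_w$.

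\subsubsection{Proof of Lemma \ref{lem:lin}}

By contiguity we may work under $\PP_0$. Then $\bA$ and $\bA'$ are i.i.d.\ given $\bX$.

\begin{lemma}\label{lem:mom}
Let $i\in I\subset[n]$ with $|I|\le3$, and let $\E_I$ be expectation given $(X_j)_{j\in I}$.
For each tree $p$ and even $M$, uniformly in $I$ and the conditioning,
\[
\E_I\hat t_p(i;\bA)=t_p(Z_i)+o(1),\qquad\E_I\big(\hat t_p(i;\bA)-\E_I\hat t_p(i;\bA)\big)^M\le C\Delta^{-M/2}.
\]
If $p$ is unmarked, the $o(1)$ is $O(1/\Delta)$.
\end{lemma}

\begin{proof}
Write $\hat t_p(i;\bA)=\Delta^{-e(p)}\sum_\sigma Y_\sigma$.
Here $\sigma$ runs over the maps from $p$ to $[n]$ that respect the root and the marks, and $Y_\sigma$ is the product of the corresponding entries of $\bA$.
Non-injective maps contribute $O(1/\Delta)$ to the mean, by (F3).
Injective maps that meet $I\setminus\{i\}$ contribute $O(1/n)$.
The remaining maps give \eqref{eq:tp} with $s/n$ in place of $\kappa$, up to $O(1/n)$.
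This proves the claims about the mean.

Next, $\E_I\prod_{l=1}^M(Y_{\sigma_l}-\E_IY_{\sigma_l})$ vanishes unless each image shares a vertex other than $i$ with another image.
In that case the union of the images has $v\le Me(p)-M/2$ vertices other than $i$.
Expanding the product and applying (F3) to each factor bounds the expectation by $2^M\rho^v$ in absolute value.
There are $O(n^v)$ such tuples, which gives the moment bound.
\end{proof}

\begin{proof}[Proof of (a)]
Let $R=\sqrt\rho\,T_{q,p}-\theta\sum_{i\ne j}(A'_{ij}-A_{ij})K_{q,p}(Z_i,Z_j)$.
Exchanging $\bA$ and $\bA'$ changes the sign of $R$, so $\E[R\mid\bX]=0$.
Write $\nabla'_{ij}$ for the difference in $A'_{ij}$.
Since $\sqrt\rho=\theta\Delta$ and $n^2\rho\theta^2=1$, (F1) and symmetry give
\begin{equation}\label{eq:ES}
\E R^2\le2\rho\sum_{i<j}\E(\nabla'_{ij}R)^2\le\max_{i<j}\E\big(\Delta\nabla'_{ij}T_{q,p}-2K_{q,p}(Z_i,Z_j)\big)^2 .
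\end{equation}

Expanding $2T_{q,p}$ gives four normalized homomorphism counts of the tree $pq$.
In each, the edges of $q$ are read from one of the two graphs and the edges of $p$ from one of the two graphs.
Let $N$ be one of these counts, and let $b=e(pq)$.
Then $\Delta\nabla'_{ij}N=\Delta^{1-b}\sum_\sigma Y_\sigma$.
The sum is over mark-respecting maps that send some edge read from $\bA'$ onto $ij$, and $Y_\sigma$ is the product of entries with $A'_{ij}$ set to $1$.

Condition on $X_i,X_j$.
By (F3), non-injective maps contribute $O(1/\Delta)$ to the mean.
The injective maps give, uniformly up to $o(1)$,
\begin{equation}\label{eq:kN}
\sum_{e\text{ read from }\bA'}\big(t_{e'}(Z_i)t_{e''}(Z_j)+t_{e''}(Z_i)t_{e'}(Z_j)\big).
\end{equation}
In the variance, pairs $\sigma,\sigma'$ that cover fewer than $2b-2$ vertices besides $i,j$ contribute $O(1/\Delta)$, by (F3).
Every other pair consists of injective maps that meet only in $i,j$, and then $Y_\sigma,Y_{\sigma'}$ are conditionally independent.
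So $\Delta\nabla'_{ij}N$ differs from \eqref{eq:kN} by $o(1)$ in $L^2$, uniformly in $i,j$.

Now add the four counts with their signs.
Each edge of $p$ appears twice with a plus sign, and each edge of $q$ appears once with each sign.
Hence $\Delta\nabla'_{ij}T_{q,p}-2K_{q,p}(Z_i,Z_j)\to0$ in $L^2$, and \eqref{eq:ES} tends to zero.
\end{proof}

\begin{proof}[Proof of (b)]
Under \eqref{eq:H} we have $\Delta r^2\to\infty$ and $nr^d\to0$.
Let $g_1(\ba,\ba')=\chi(|\ba-\ba'|/r)g(\ba,\ba')$ and $g_2=g_1-g$. Then
\[
R:=\widetilde T_{q,p}-T_{q,p}=\sum_{i\ne j}g_1(\ba_i,\ba'_j)+\sum_ig_2(\ba_i,\ba'_i).
\]
Again $\E[R\mid\bX]=0$ by antisymmetry.
On bounded sets $|g|\le C|\ba-\ba'|$, so $g_1$ and $g_2$ are Lipschitz there with a constant independent of $r$.

Let $\mathcal E$ be the event that all degrees in both graphs are at most $2\Delta$.
By Chernoff's bound, $\PP(\mathcal E^c)\le2ne^{-\Delta/3}$.
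Since $|R|\le n^C$ always and $\Delta\gg n^{2/d}$, the event $\mathcal E^c$ contributes $o(1)$ to the last sum in (F1).

On $\mathcal E$ all embeddings are bounded.
For an edge $e$ of $\bA$, let $c_{ie}$ be the $\ell^1$ norm of the change in $\ba_i$ when $e$ is deleted.
A tree with $b$ edges has at most $2b(2\Delta)^{b-1}$ homomorphisms that use $e$, and each homomorphism uses at most $b$ edges. Therefore
\[
\sum_ic_{ie}\le C/\Delta,\qquad\sum_{e\in\bA}c_{ie}\le C .
\]
In particular $c_{ie}\le r/2$. Define
\[
N_i=\#\{j\ne i:|\ba_i-\ba'_j|\le3r\}+\mathbf 1\{|\ba_i-\ba'_i|>r/2\}.
\]
A term of $R$ involving $\ba_i$ vanishes both before and after the deletion unless it is counted in $N_i$.
So $|\nabla_eR|\le C\sum_ic_{ie}N_i$, and Cauchy--Schwarz gives $\sum_{e\in\bA}(\nabla_eR)^2\le C\Delta^{-1}\sum_iN_i^2$.
By (F1) and symmetry,
\[
\rho\,\E R^2\le C\max_i\E N_i^2+o(1).
\]

It remains to bound $\E N_i^2$.
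Assumption \ref{ass}.iii gives $|x-y|\le C|\bt(x)-\bt(y)|$ on $\cX$.
Fix an even $M>2d$.
Since $\Delta^{-1/2}\le r$, Lemma \ref{lem:mom} and Markov's inequality give, for distinct $i,j,l$,
\[
\PP\big(|\ba_i-\ba'_j|\le3r\mid X_i,X_j,X_l\big)\le C\big(1+|X_i-X_j|/r\big)^{-M}.
\]
Since $f$ is bounded, this event has probability $O(r^d)$.
By conditional Cauchy--Schwarz, the events for $j$ and $l$ occur together with probability $O(r^{2d})$.
Lemma \ref{lem:mom} also gives $\PP(|\ba_i-\ba'_i|>r/2)\le C/(\Delta r^2)$.
Thus $\E N_i^2\le C\big(nr^d+(nr^d)^2+1/(\Delta r^2)\big)\to0$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:span}}

Fix $H\in\mathcal H$.
Let $\mathsf Dp\in L^2(\nu)$ be the derivative of \eqref{eq:tp} in the direction $H$.
That is, $\mathsf Dp$ is the sum over the edges $ab$ of $p$ of the integral \eqref{eq:tp} with the factor $W(x_a,x_b)$ replaced by $H(z_a,z_b)$.
Let $p^+$ be $p$ with a new unmarked root joined to the old root.
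Regarding kernels as integral operators on $L^2(\nu)$, we have $t_{pq}=t_pt_q$, $t_{p^+}=Wt_p$, and
\begin{equation}\label{eq:der}
\mathsf D(pq)=t_p\,\mathsf Dq+t_q\,\mathsf Dp,\qquad
\mathsf D(p^+)=Ht_p+W\mathsf Dp,\qquad
\langle H,VK_{q,p}\rangle=\int t_q\,\mathsf Dp\,d\nu .
\end{equation}
By Assumption \ref{ass}.iii and the Stone--Weierstrass theorem, the $t_p$ with $p$ unmarked span a dense subspace of $C(\cX)$.
Marking the root multiplies $t_p$ by $1-\epsilon$, so all the $t_p$ together span a dense subspace of $L^2(\nu)$.

\begin{proof}[Proof of (a)]
Suppose $H$ is a kernel on $\cX^2$ orthogonal to $VK_{q,p}$ for all unmarked $q,p$.
By density, $\mathsf Dp=0$ for all unmarked $p$.
Then $Ht_p=\mathsf D(p^+)-W\mathsf Dp=0$ for all such $p$, so $H=0$.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose $H\in\mathcal H$ is orthogonal to $VK_{q,p}$ for all observable pairs. It suffices to show that $H\in\cL$.

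Taking $q$ with a marked root shows that, for every $p$, $\mathsf Dp=0$ $\nu$-a.e.\ on $\{\epsilon=0\}$.
If $\kappa=1$, then $H=0$ as in (a).
Otherwise, taking $q$ to be a single unmarked vertex gives $\int\mathsf Dp(x,1)\,dF(x)=0$ for every $p$.

Fix a tree $p_0$, and apply this identity to products of $p_0,p_1,\dots,p_D$.
By the product rule in \eqref{eq:der},
\begin{equation}\label{eq:chain}
\int\sum_{l=0}^D\partial_l\Psi\big(t_{p_0}(x,1),\bt(x)\big)\,\mathsf Dp_l(x,1)\,dF(x)=0
\end{equation}
for every polynomial $\Psi(y_0,y)$ on $\R\times\R^D$.
Polynomials are dense in $C^1$ of a cube, so \eqref{eq:chain} holds for every $C^1$ function $\Psi$. Define
\[
w(x)=\sum_{l=1}^D\partial_l\Xi(\bt(x))\,\mathsf Dp_l(x,1)\in L^2(F;\R^d),
\]
which does not depend on $p_0$. Let $\varphi\in C^1(\R^d)$.
The choice $\Psi=\varphi(\Xi(y))$ gives $\int w\cdot\nabla\varphi\,dF=0$, so $w\in\cW$.
The function $t_{p_0}(\cdot,1)$ extends to a $C^1$ function on $\R^d$, so we may also choose $\Psi=\varphi(\Xi(y))\big(y_0-t_{p_0}(\Xi(y),1)\big)$. This gives
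\[
\int\varphi(x)\big(\mathsf Dp_0(x,1)-w(x)\cdot\nabla t_{p_0}(x,1)\big)\,dF(x)=0 .
\]
Since $\varphi$ and $p_0$ are arbitrary, $\mathsf Dp=\epsilon\,w\cdot\nabla t_p$ $\nu$-a.e., for every tree $p$. By \eqref{eq:der},
\[
(Ht_p)(z)=\epsilon\,w(x)\cdot\!\int\nabla_1W(x,x')\,t_p(z')\,d\nu(z')-\int\epsilon'\,W(x,x')\,w(x')\cdot\nabla t_p(z')\,d\nu(z').
\]
Apply the definition of $\cW$ with $\varphi=W(x,\cdot)\,t_p(\cdot,1)$.
The last term, with its sign, becomes $\int\epsilon'\,w(x')\cdot\nabla_2W(x,x')\,t_p(z')\,d\nu(z')$.
Thus $Ht_p=L_wt_p$ for all $p$, and so $H=L_w$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lost}}

If $d=1$ or $\kappa=1$, then $\cL=\{0\}$ and (F2) gives the result.
So let $d\ge2$ and $\kappa<1$. Then $u\ge n/C$.

\vspace{2mm}
\noindent\emph{Step 1: reduction to loops.}
Let $\gamma:\R/\mathbb Z\to\R^d$ be a circle traversed once at constant speed.
Let $\psi$ be a smooth, compactly supported probability density such that $\gamma(\R/\mathbb Z)+\operatorname{supp}\psi$ lies in the interior of $\cX$.
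The associated \emph{loop field} is
\begin{equation}\label{eq:loop}
w(x)=\frac1{f(x)}\int_0^1\psi(x-\gamma(t))\,\gamma'(t)\,dt .
\end{equation}
It is bounded, and it lies in $\cW$ because gradients have zero circulation around closed curves.

Loop fields span a dense subspace of $\cW$.
To see this, let $v\in\cW$ be orthogonal in $L^2(F)$ to all of them, and let $\psi$ be supported in the ball of radius $\eta$ about $0$.
On the convex set of points of $\cX$ farther than $\eta$ from the boundary, the smooth field $v_\psi(y)=\int v(x)\psi(x-y)\,dx$ has zero circulation around every circle.
So it is curl-free there, and hence a gradient.
Translate so that $0$ is interior to $\cX$.
For $\lambda<1$ and small $\eta$, the field $v_\psi(\lambda\,\cdot)$ is then a smooth gradient near $\cX$.
It converges to $v$ in $L^2(F)$ as $\eta\to0$ and then $\lambda\to1$.
Since $v$ is orthogonal to gradients, $v=0$.

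The map $w\mapsto L_w$ is linear and continuous.
By the total variation bound in (F2) and the triangle inequality, we may therefore assume that $\bH'$ and $\bH$ differ in one coordinate only, by a multiple of $L_w$ for a loop field $w$.
Write $\bA$ for the graph in that coordinate.

Call $\phi(\bX,\bA^{(1)},\dots,\bA^{(m)})\in[0,1]$ \emph{invariant} if it is unchanged when the unseeded vertices of any one graph are relabeled.
Averaging over the shuffles shows that $d_{\mathrm{TV}}(\QQ_\bH,\QQ_{\bH'})$ is the supremum of $|\E_{\bH'}\phi-\E_\bH\phi|$ over invariant $\phi$.
Let $\mathbf G$ be a point on the segment from $\bH$ to $\bH'$, and let $P_{ij}$ be the edge probabilities of $\bA$ under $\PP_{\mathbf G}$.
The derivative of $\E_{\mathbf G}\phi$ in the direction $L_w$ is $\E_{\mathbf G}[\phi S_w]$, where
\[
S_w=\theta\sum_{i<j}\frac{A_{ij}-P_{ij}}{P_{ij}(1-P_{ij})}\,\rho L_w(Z_i,Z_j).
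\]
It is enough to construct a random variable $U$ such that, uniformly on the segment,
\begin{equation}\label{eq:goal}
\E_{\mathbf G}[\phi U]=0\ \text{ for all invariant }\phi,\qquad\E_{\mathbf G}(U-S_w)^2\to0 .
\end{equation}

Let $\Lambda=1$ if $d\ge3$, and $\Lambda=\log^2n$ if $d=2$.
By \eqref{eq:L} we can choose $\ell=2^J$ and $h=1/\ell$ with
\begin{equation}\label{eq:h}
\Delta h^2\to0,\qquad nh^d/\Lambda\to\infty .
\end{equation}
It follows that $h\to0$, $nh^2\to\infty$, $\rho\to0$, $\theta=o(h)$ and $J\le\log_2n$.

\vspace{2mm}
\noindent\emph{Step 2: an unpredictable loop.}
The following multiscale construction is in the spirit of \cite{bpp,hm}.
For $0\le j<J$, let $\zeta_j:\mathbb Z_\ell\to\R^d$ interpolate linearly between values placed at the multiples of $2^j$.
All these values are independent and uniform on $[-1,1]^d$.
Let $\zeta_*$ be independent of them, with density $\psi$. Define
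\[
\Gamma_a=\zeta_*+\gamma(ah)+h\sum_{j<J}\eta_j2^j\zeta_j(a),\qquad a\in\mathbb Z_\ell,
\]
where $\eta_j=\eta2^{-j/4}$ if $d\ge3$, and $\eta_j=\eta/J$ if $d=2$.
The last term tends to zero uniformly, and its increments are at most $C\eta h$.
So for a small enough constant $\eta>0$,
\begin{equation}\label{eq:bilip}
C^{-1}h\,|a-b|\le|\Gamma_a-\Gamma_b|\le Ch\,|a-b|,
\end{equation}
where $|a-b|$ is the cyclic distance.

Let $\Gamma'$ be an independent copy of $\Gamma$.
Let $\mathcal N$ be the union of the closed balls of radius $2\sqrt d\,h$ about the points $\Gamma'_b$, and let $I=\#\{a:\Gamma_a\in\mathcal N\}$.
We claim that, with $C$ independent of $k$,
\begin{equation}\label{eq:inter}
\E\binom Ik\le Ch^{d-2}(C\Lambda)^{k-1},\qquad k\ge1 .
\end{equation}

To prove this, condition on $\Gamma'$.
The set $\mathcal N$ has volume at most $Ch^{d-1}$.
By \eqref{eq:bilip}, it meets any cube of side $R\ge h$ in volume at most $CRh^{d-1}$.
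List a $k$-subset of $\mathbb Z_\ell$ in cyclic order as $a_1,\dots,a_k$, starting just after a largest gap.
For $l\ge2$, let $g_l$ be the gap from $a_{l-1}$ to $a_l$.
Then $a_l$ is at cyclic distance at least $g_l$ from each of $a_1,\dots,a_{l-1}$.
Using the randomness of $\zeta_*$, we have $\PP(\Gamma_{a_1}\in\mathcal N)\le Ch^{d-1}$.

If $g_l\ge2$, choose $j$ with $g_l/4<2^j\le g_l/2$, and consider the value of $\zeta_j$ at a multiple of $2^j$ nearest to $a_l$.
This value has interpolation weight at least $1/2$ at $a_l$, and weight zero at $a_1,\dots,a_{l-1}$.
Given all the other variables, $\Gamma_{a_1},\dots,\Gamma_{a_{l-1}}$ are fixed, while $\Gamma_{a_l}$ is uniform on a cube of side at least $\eta_j2^jh$. Hence
\[
\PP\big(\Gamma_{a_l}\in\mathcal N\mid\Gamma_{a_1},\dots,\Gamma_{a_{l-1}}\big)\le C(\eta_j2^j)^{-(d-1)}\le
\begin{cases}Cg_l^{-3/2},&d\ge3,\\ CJ/g_l,&d=2.\end{cases}
\]
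The first inequality is trivial if the cube has side less than $h$, and the final bound is trivial if $g_l=1$.
The sum of the final bound over $1\le g_l\le\ell$ is at most $C\Lambda$.
Multiplying the bounds and summing over $a_1,g_2,\dots,g_k$ proves \eqref{eq:inter}.

\vspace{2mm}
\noindent\emph{Step 3: weights on cycles of vertices.}
Given $\Gamma$, let the $Y_a$ be independent and uniform on the cubes $\Gamma_a+[-h,h]^d$. These cubes lie in $\cX$.
The joint density of $(Y_a)$ with respect to $F^{\otimes\ell}$ is
\[
\mathfrak q\big((x_a)_a\big)=\E\prod_a\mathfrak q_a(x_a),\qquad\mathfrak q_a(x)=\frac{\mathbf 1\{x\in\Gamma_a+[-h,h]^d\}}{(2h)^df(x)} .
\]
For an injective map $\tau:\mathbb Z_\ell\to\mathcal U$, put $\omega_\tau=u^{-\ell}\,\mathfrak q\big((X_{\tau(a)})_a\big)$.
We also write $\tau$ for its image. Let
\[
\Omega_k=\sum_{\tau,\tau':\,|\tau\cap\tau'|=k}\E[\omega_\tau\omega_{\tau'}].
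\]
Clearly $\Omega_0\le1$.
For $k\ge1$, group the pairs $\tau,\tau'$ by their pattern $\{(a,b):\tau(a)=\tau'(b)\}$.
A pattern of size $k$ arises from at most $u^{2\ell-k}$ pairs, and for each of them
\[
\E[\omega_\tau\omega_{\tau'}]=u^{-2\ell}\,\E\prod_{(a,b)}\int\mathfrak q_a\mathfrak q'_b\,dF,
\]
where $\mathfrak q'_b$ is built from $\Gamma'$.
Each integral is at most $Ch^{-d}\,\mathbf 1\{|\Gamma_a-\Gamma'_b|\le2\sqrt d\,h\}$.
By \eqref{eq:bilip}, each $a$ has at most $C$ such partners $b$.
So at most $C^k\binom Ik$ patterns have a nonzero product, and \eqref{eq:inter} gives
\begin{equation}\label{eq:Om}
\Omega_k\le\Big(\frac C{nh^d}\Big)^k\,\E\binom Ik\le\frac{C}{nh^2}\,\lambda_n^{k-1},\qquad\lambda_n:=\frac{C\Lambda}{nh^d}\to0 .
\end{equation}

\vspace{2mm}
\noindent\emph{Step 4: the cycles reproduce the flow.}
Let $\pi_\tau$ be the permutation that sends $\tau(a)$ to $\tau(a+1)$ and fixes all other vertices.
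Let $v_i^\tau=X_{\pi_\tau(i)}-X_i$. Whenever $\omega_\tau>0$, we have $|v_i^\tau|\le Ch$. Define
\[
M_i=u\sum_\tau\omega_\tau v_i^\tau,\qquad R_i=uh\sum_{\tau\ni i}\omega_\tau .
\]
Both vanish at seeds. We claim that for $i\in\mathcal U$,
\begin{equation}\label{eq:flow}
\E R_i^2\le C,\qquad\E|M_i-w(X_i)|^2\to0 .
\end{equation}
By exchangeability, the pairs with $i\in\tau\cap\tau'$ contribute $k\Omega_k/u$ to $\Omega_k$.
So $\E R_i^2=uh^2\sum_kk\Omega_k\le C$, by \eqref{eq:Om}.

For the second claim put $y_a=Y_a-\zeta_*$.
Summing over the position of $i$ in $\tau$ and integrating out $\zeta_*$ gives
\[
\E[M_i\mid X_i=x]=\frac{u(u-1)\cdots(u-\ell+1)}{u^\ell}\,w_n(x),\qquad
w_n(x)=\frac1{f(x)}\,\E\sum_a\psi(x-y_a)(y_{a+1}-y_a).
\]
The prefactor tends to $1$, since $\ell^2/u\to0$.
Also $w_n\to w$ uniformly.
Indeed, $\max_a|y_a-\gamma(ah)|\to0$ and $|y_{a+1}-y_a|\le Ch$ deterministically.
So we may replace $y_a$ by $\gamma(ah)$ inside $\psi$, with error $o(1)$.
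After summation by parts, we may make the same replacement in the increments.
What remains is a Riemann sum for \eqref{eq:loop}.

Now expand $\E|M_i|^2$ over pairs $\tau,\tau'$.
If $\tau\cap\tau'=\{i\}$, the two terms are independent given $X_i$.
The number of such pairs with $\tau(a)=\tau'(b)=i$ does not depend on $a,b$, and is at most $u^{2\ell-2}$.
So these pairs contribute at most $\E|w_n(X_i)|^2$.
The remaining pairs contribute at most $Cuh^2\sum_{k\ge2}k\Omega_k\le C\lambda_n$.
Together with the formula for the conditional mean, this gives $\E|M_i-w_n(X_i)|^2\to0$, and \eqref{eq:flow} follows.

\vspace{2mm}
\noindent\emph{Step 5: construction of $U$.}
Given $\bX$, the relabeled graph $(A_{\pi_\tau(i)\pi_\tau(j)})$ has independent edges with probabilities $P^\tau_{ij}=P_{\pi_\tau(i)\pi_\tau(j)}$.
Let $\mathcal R_\tau=\prod_e(1+b^\tau_e\xi_e)$ be the likelihood ratio \eqref{eq:LR} of $P^\tau$ to $P$.
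For invariant $\phi$ we have $\E_{\mathbf G}[\phi\,\mathcal R_\tau\mid\bX]=\E_{\mathbf G}[\phi\mid\bX]$.
The weights $\omega_\tau$ depend only on $\bX$, so
\[
U=\theta u\sum_\tau\omega_\tau(\mathcal R_\tau-1)
\]
satisfies the first half of \eqref{eq:goal}.
Write $U=U_1+U_2$, where $U_1$ is the part linear in the $\xi_e$:
\[
U_1=\theta\sum_{i<j}\frac{A_{ij}-P_{ij}}{P_{ij}(1-P_{ij})}\,\rho\widehat L_{ij},\qquad
\widehat L_{ij}=\frac u\rho\sum_\tau\omega_\tau(P^\tau_{ij}-P_{ij}).
\]
The kernel $W$ is $C^1$, the perturbation $\mathbf G$ is bounded, and $\theta=o(h)$.
So, uniformly over $\tau$ with $\omega_\tau>0$,
\begin{equation}\label{eq:taylor}
\frac{P^\tau_{ij}-P_{ij}}\rho=v_i^\tau\cdot\nabla_1W(X_i,X_j)+v_j^\tau\cdot\nabla_2W(X_i,X_j)+o(h)\big(\mathbf 1\{i\in\tau\}+\mathbf 1\{j\in\tau\}\big).
\end{equation}
Hence $\widehat L_{ij}=M_i\cdot\nabla_1W+M_j\cdot\nabla_2W+o(1)(R_i+R_j)$. By \eqref{eq:flow},
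\[
\E_{\mathbf G}(U_1-S_w)^2\le C\theta^2\rho\sum_{i<j}\E\big(\widehat L_{ij}-L_w(Z_i,Z_j)\big)^2\to0 .
\]

For the nonlinear part, orthonormality gives
\[
\E_{\mathbf G}U_2^2=\theta^2u^2\,\E\sum_{\tau,\tau'}\omega_\tau\omega_{\tau'}\Big[\prod_e(1+b_e^\tau b_e^{\tau'})-1-\sum_eb_e^\tau b_e^{\tau'}\Big].
\]
The bracket is at most $t^2\exp(t)$ in absolute value, where $t=\sum_e|b_e^\tau b_e^{\tau'}|$.
By \eqref{eq:taylor}, $|b^\tau_e|\le C\sqrt\rho\,h$, and $b_e^\tau=0$ unless $e$ meets $\tau$.
If $|\tau\cap\tau'|=k$, then at most $kn+\ell^2$ pairs $e$ meet both cycles.
So $t\le C(k\Delta h^2+\rho)\le k+1$.
Since $\theta^2u^2\le1/\rho$, \eqref{eq:Om} and \eqref{eq:h} give
\[
\E_{\mathbf G}U_2^2\le\frac C\rho\sum_{k\ge0}\Omega_k\,\big(k^2\Delta^2h^4+\rho^2\big)\exp(k)
\le\frac C\rho\Big(\frac{\Delta^2h^4}{nh^2}+\rho^2\Big)=C(\Delta h^2+\rho)\to0 .
\]
All bounds are uniform on the segment. This proves \eqref{eq:goal}, and with it the theorem. \hfill$\square$

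\subsubsection{Proof of Theorem \ref{thm:main}}

\emph{Upper bounds.}
A valid test has asymptotic level $\alpha$ at $(\bar H,\dots,\bar H)$.
So (F2) gives $\beta^*(\bH)\le\Phi(\sqrt{\cI_{\mathrm{al}}}-z_\alpha)$ at every degree.

Under \eqref{eq:L}, take bounded $L_1,\dots,L_m\in\cL$ and put $H'_k=H_k-L_k$.
By Theorem \ref{thm:lost}, the powers of any test at $\bH$ and $\bH'$ differ by $o(1)$.
Applying (F2) to $\bH'$ gives $\beta^*(\bH)\le\Phi(\sqrt{\mathcal J}-z_\alpha)$, with $\mathcal J=\frac12\sum_k\|H_k-\bar H-L_k\|^2$.
Bounded elements are dense in $\cL$ by Step 1 above, so the infimum of $\mathcal J$ is $\cI_{\mathrm{sh}}$.

\emph{Attainment.}
The statistic $S$ is unchanged by the shuffle.
By Lemma \ref{lem:lin}, for \TT{} at every degree and for \STT{} under \eqref{eq:H},
\[
S=\theta\sum_{k=1}^m\sum_{i\ne j}A^{(k)}_{ij}K_k(Z_i,Z_j)+o_P(1).
\]
Given $\bX$, the main term is a sum over $k$ and $i<j$ of independent variables of size $O(\theta)$.
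Its conditional variance tends to $\varsigma^2$ in probability.
Since $\sum_kK_k=0$, its conditional mean is $n^{-2}\sum_k\sum_{i\ne j}\big((H_k-\bar H)K_k\big)(Z_i,Z_j)$.
Lindeberg's theorem now gives, under $\PP_\bH$,
\begin{equation}\label{eq:clt}
\frac S\varsigma\ \Longrightarrow\ N\Bigg(\frac{\sum_k\langle H_k-\bar H,VK_k\rangle}{\big(2\sum_k\|VK_k\|^2\big)^{1/2}},\ 1\Bigg).
\end{equation}
The mean vanishes under every null, so the test is valid.

Let $\Pi$ be the identity in case (a), and the orthogonal projection onto $\cL^\perp$ in case (b).
By Lemma \ref{lem:span}, we can choose the coefficients so that $VK_k$ is arbitrarily close to $\Pi(H_k-\bar H)$ for all $k\ge2$.
The same then holds for $k=1$, because both families sum to zero.
If these projections are not all zero, the mean in \eqref{eq:clt} approaches $\big(\frac12\sum_k\|\Pi(H_k-\bar H)\|^2\big)^{1/2}$.
This equals $\sqrt{\cI_{\mathrm{al}}}$ in case (a) and $\sqrt{\cI_{\mathrm{sh}}}$ in case (b).
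If they are all zero, the constant test $\alpha$ attains the bound.

Finally, when $s=n$ we have $\cL=\{0\}$, so \TT{} approaches $\Phi(\sqrt{\cI_{\mathrm{al}}}-z_\alpha)$ at every degree. \hfill$\square$

\subsubsection{Proof of Proposition \ref{prop:nomatch}}

Since the shuffles are uniform, reshuffling the input at random does not change a procedure's expected accuracy.
We may therefore assume that the (randomized) procedure $\hat\pi$ is equivariant under relabelings of $\mathcal U$.
We evaluate it on the aligned graphs, where the true match is the identity.

Choose $h$ with $\Delta h^2\to0$ and $nh^d\to\infty$.
Fix $i\in\mathcal U$, and let $\mathcal N_i=\{j\in\mathcal U:|X_j-X_i|\le h\}$.
By Assumption \ref{ass}.i, $|\mathcal N_i|\to\infty$ in probability.
For $j\in\mathcal N_i$, exchange the labels $i$ and $j$ in the second graph.
By \eqref{eq:LR}, this changes its conditional law by a $\chi^2$ divergence of at most $\exp\big(C\Delta(h+\theta)^2\big)-1=o(1)$.
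So, uniformly in $j\in\mathcal N_i$,
\[
\PP(\hat\pi(i)=i\mid\bX)\le\PP(\hat\pi(i)=j\mid\bX)+o(1).
\]
Averaging over $j\in\mathcal N_i$ gives $\PP(\hat\pi(i)=i)\le\E|\mathcal N_i|^{-1}+o(1)\to0$, uniformly in $i$. \hfill$\square$

\end{document}
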